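\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\I}{\mathbf{1}}
\newcommand{\eps}{\epsilon}
\newcommand{\beps}{\bar{\epsilon}}
\newcommand{\bn}{\bar{n}}
\newcommand{\hk}{\hat{\kappa}}
\newcommand{\tk}{\tilde{\kappa}}
\newcommand{\ta}{\tilde{\alpha}}
\newcommand{\tmu}{\tilde{\mu}}
\newcommand{\eE}{\mathcal{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\Par}{\mathrm{Pa}}
\newcommand{\reg}{\mathrm{Reg}}
\newcommand{\KLinf}{\mathrm{KL}_{\mathrm{inf}}}

\title{A Short Proof of the Optimality of Thompson Sampling\\ for Pareto Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For bandits whose rewards are Pareto distributed with unknown scale and shape, the regret of Thompson sampling (TS) depends on the prior.
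Lee, Honda, Chiang, and Sugiyama showed that the prior $\alpha^{-k}/\kappa$ is asymptotically optimal for $k\ge2$, and for $k\ge0$ after a truncation.
We give one short, self-contained proof of both theorems, including their finite-time bounds.
It rests on a single integral for the Erlang distribution and a decomposition of the regret at two thresholds, and it uses no earlier regret bound.
The same proof shows that truncated TS is optimal for every integer $k$, and it reduces the remainder for the Jeffreys prior from $\cO(\eps^{-3})$ to $\cO(\eps^{-2})$.
We also give a brief proof of the accompanying lower bounds for $k\le1$.
\end{abstract}

\section{Introduction}
The stochastic multi-armed bandit problem asks an agent to choose repeatedly among several unknown reward distributions while seeing only the rewards it has chosen.
Thompson sampling (TS) draws a mean for each arm from its posterior and plays the arm with the largest draw~\citep{T33}.
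It attains the asymptotic regret lower bound for Bernoulli rewards~\citep{KKM12,AG17} and for one-parameter exponential families~\citep{KKM13}.
With two unknown parameters the answer depends on the prior, as \citet{HT14} found for Gaussian rewards.

\citet{LHCS23} studied the two-parameter Pareto model.
Their main theorem states that TS is asymptotically optimal under sufficiently conservative priors.
The hard part of their proof is to control the rounds in which the optimal arm is underestimated.
When its scale is estimated accurately, they reduce the problem to the analysis of \citet{KKM13}.
Otherwise they distinguish three further cases, using a refined chi-squared tail bound, Stirling's formula, and incomplete gamma integrals.
The truncated policy needs further calculations.

In this paper, we prove the theorem without that reduction and without those cases.
Our contributions are the following.
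\begin{itemize}
\item We control the underestimation of the optimal arm by one integral over all of its possible data. The assumptions on the prior and on truncation enter through a single comparison of distribution functions.
\item We use a second threshold to multiply the cost of underestimation by $e^{-c/\eps}$. Any polynomial bound on this cost then gives the remainder $\cO(\eps^{-2})$, so no delicate estimate is needed.
\item With no extra argument, we obtain the optimality of truncated TS for all integer prior parameters, and we allow several optimal arms.
\end{itemize}

Section~\ref{sec:pre} sets up the problem and identifies the ideas taken from earlier work.
Section~\ref{sec:ts} describes the policies, and Section~\ref{sec:main} states the results.
Section~\ref{sec:proof} derives the upper bounds from two lemmas, which are proved in Appendix~\ref{app:lemmas}.

\section{Preliminaries}\label{sec:pre}
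This section fixes the model and the constant that an optimal policy must attain.

\subsection{Notations}
The Pareto distribution $\Par(\kappa,\alpha)$ has density $\alpha\kappa^\alpha x^{-\alpha-1}$ on $[\kappa,\infty)$.
Its mean $\mu(\kappa,\alpha)$ is $\kappa\alpha/(\alpha-1)$ for $\alpha>1$ and is infinite for $\alpha\le1$.
In both cases, for $y>0$,
\begin{equation}\label{eq:mean}
\mu(\kappa,\alpha)>y\iff \frac1\alpha>1-\frac{\kappa}{y},
\end{equation}
and the same holds with weak inequalities.

Arm $a\in[K]$ has distribution $\Par(\kappa_a,\alpha_a)$ with $\alpha_a>1$ and mean $\mu_a$.
Its $n$-th play reveals $r_{a,n}$, and all these rewards are independent.
Arm $1$ has the largest mean, and $\Delta_a=\mu_1-\mu_a$.
We call $a$ suboptimal if $\Delta_a>0$, and we assume that such an arm exists.
We write $j(t)$ for the arm played in round $t$, $N_a(t)$ for the number of plays of $a$ before round $t$, and $\P_t$ for probability given the history before round $t$.
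The regret is $\reg(T)=\sum_a\Delta_aN_a(T+1)$.

For an integer $m\ge1$, let $G_m$ denote an Erlang variable, that is, a sum of $m$ independent standard exponential variables.
Its density is $f_m(x)=x^{m-1}e^{-x}/(m-1)!$ and its distribution function is $F_m$.
We use two standard identities, of which the second follows by differentiation:
\begin{equation}\label{eq:erlang}
\E[e^{sG_m}]=(1-s)^{-m}\quad(s<1),\qquad F_m=F_{m+1}+f_{m+1}.
\end{equation}

For $n\ge2$, put
\[
\hk_a(n)=\min_{s\le n}r_{a,s},\qquad S_a(n)=\sum_{s=1}^n\log\frac{r_{a,s}}{\hk_a(n)}.
\]
The maximum likelihood estimators of $\kappa_a$ and $\alpha_a$ are $\hk_a(n)$ and $\hat\alpha_a(n)=n/S_a(n)$.
The variables $\alpha_a\log(r_{a,s}/\kappa_a)$ are standard exponential.
By memorylessness, subtracting the minimum of $n$ of them leaves $n-1$ independent standard exponentials, which are independent of that minimum.
This gives the classical fact~\citep{M70} that
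\begin{equation}\label{eq:mle}
\hk_a(n)\sim\Par(\kappa_a,n\alpha_a)\quad\text{and}\quad \alpha_aS_a(n)\sim G_{n-1}\quad\text{are independent.}
\end{equation}

\subsection{Asymptotic lower bound}
Suppose that a policy has expected regret $o(T^\gamma)$ for every $\gamma>0$ on every instance.
By \citet{BK96}, it satisfies
\begin{equation}\label{eq:lb}
\liminf_{T\to\infty}\frac{\E[\reg(T)]}{\log T}\ge\sum_{a:\Delta_a>0}\frac{\Delta_a}{\KLinf(a)},
\end{equation}
where $\KLinf(a)=\inf\{\mathrm{KL}(\Par(\kappa_a,\alpha_a),\Par(\kappa,\alpha)):\mu(\kappa,\alpha)>\mu_1\}$.
We use \eqref{eq:lb} only as the benchmark for asymptotic optimality.
Let
\[
h(x)=x-1-\log x,
\]
which is positive for $x\ne1$ and decreasing on $(0,1]$.
The following formula appears in \citet{CK15} and \citet{LHCS23}.
Appendix~\ref{app:kl} proves it in a few lines.

\begin{lemma}\label{lem:kl}
Every suboptimal arm satisfies $\KLinf(a)=h\Big(\dfrac{1/\alpha_a}{1-\kappa_a/\mu_1}\Big)$.
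\end{lemma}

\subsection{Relation with earlier analyses}
The counting argument in Step~1 of Appendix~\ref{app:opt} is due to \citet{AG17}.
Setting aside the plays of an arm until it is ``saturated'' goes back to \citet{AG12} and \citet{KKM12}.
\citet{HT14} integrated an inverse posterior probability against the law of the data, and they introduced the lower-bound construction used in Appendix~\ref{app:sub}.
From \citet{LHCS23} we take a one-sided form of their good event, its constants, the inequality $F_m\ge f_{m+1}$, and the lower bound on the sampled scale in Step~2 of Appendix~\ref{app:opt}.
The simplification comes from Lemma~\ref{lem:odds} and inequality~\eqref{eq:split}.

\citet{JXXA22} refine the standard decomposition in a different way, through a lower confidence bound, for one-parameter families.
\citet{BSH23} obtain simple proofs for a modified form of TS that compares samples with the best empirical mean.
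\citet{LCS24} treat uniform and Gaussian rewards.
We know of no other proof for the Pareto policies below than that of \citet{LHCS23}.

\section{Thompson sampling and probability matching priors}\label{sec:ts}
We consider the two policies of \citet{LHCS23}, which are built on the probability matching priors $\alpha^{-k}/\kappa$ with $k\in\mathbb Z$.
The Jeffreys prior is $k=0$ and the reference prior is $k=1$.

\subsection{Sampling procedure}
The policy STS (sequential TS) samples from the exact posterior.
The truncated policy STS-T replaces $\hat\alpha_a(n)$ by $\min(\hat\alpha_a(n),n)$.
To treat them together, set
\[
B_a(n)=S_a(n)\ \text{ under STS},\qquad B_a(n)=\max(S_a(n),1)\ \text{ under STS-T}.
\]
Both policies first play every arm $\bn=\max(2,k+1)$ times.
In each later round $t$, for each arm $a$ and with $n=N_a(t)$, they draw fresh independent variables $G_{n-k}$ and $U\sim\mathrm{Unif}(0,1)$ and compute
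\begin{equation}\label{eq:sample}
\ta_a(t)=\frac{G_{n-k}}{B_a(n)},\qquad
\tk_a(t)=\hk_a(n)\,U^{1/(n\ta_a(t))},\qquad
\tmu_a(t)=\mu(\tk_a(t),\ta_a(t)).
\end{equation}
They then play an arm that attains
\[
M(t)=\max_{b\in[K]}\tmu_b(t)\in(0,\infty].
\]
Among infinite samples, the original policies choose the smallest $\ta_a(t)$.
Our proofs hold for any way of breaking ties.

\subsection{Role of the prior parameter $k$}
The optimal arm is in danger when $x=\alpha_1S_1(n)$ is small.
Near zero, $x$ has density of order $x^{n-2}$, whereas STS waits about $x^{-(n-k)}$ rounds to sample a shape as small as $\alpha_1$.
The product $x^{k-2}$ is integrable at zero exactly when $k\ge2$.
Truncation removes the neighborhood of zero, so it should work for every $k$.
Lemma~\ref{lem:odds} makes both statements precise.

\section{Main results}\label{sec:main}
We number the theorems as in the February 2023 arXiv version of \citet{LHCS23}.
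Throughout, $c>0$ and the constants in $\cO(\cdot)$ depend only on the instance and on $k$, never on $T$, $n$, or $\eps$.
For a suboptimal arm $a$, let $\delta_a=\Delta_a/2$ and
\[
\rho_a(\eps)=\frac{1/\alpha_a+\eps}{1-\frac{\kappa_a+\eps}{\mu_1-\eps}},\qquad
D_a(\eps)=h(\rho_a(\eps)),\qquad
\beps=\min_{a:\Delta_a>0}\frac{\kappa_a\delta_a}{\mu_a(1+\mu_a+\delta_a)}.
\]
If $0\le\eps\le\beps$, then $\eps<\delta_a$, so $\mu_1-\eps>\mu_a+\delta_a$ and
\[
\eps+\frac{\kappa_a+\eps}{\mu_1-\eps}
<\frac{\kappa_a+\eps(1+\mu_a+\delta_a)}{\mu_a+\delta_a}
\le\frac{\kappa_a}{\mu_a}=1-\frac1{\alpha_a}.
\]
Hence $1/\alpha_a<\rho_a(\eps)<1$ and $D_a(\eps)>0$ on this range.
By Lemma~\ref{lem:kl}, $D_a(\eps)\to\KLinf(a)$ as $\eps\to0$.

\begin{theorem}\label{thm:sts}
Under STS with $k\ge2$, for all $T\ge1$ and $\eps\in(0,\beps]$,
\begin{equation}\label{eq:main}
\E[\reg(T)]\le\sum_{a:\Delta_a>0}\frac{\Delta_a\log T}{D_a(\eps)}+\cO(\eps^{-2}).
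\end{equation}
\end{theorem}

Dividing by $\log T$ and letting first $T\to\infty$ and then $\eps\to0$ shows that STS attains \eqref{eq:lb}.

Theorem~\ref{thm:sts} contains the original statement, whose range of $\eps$ lies inside $(0,\beps]$.
It also recovers the explicit function in the original proof, which is $D_{a,k}(\eps)=h(\rho')$.
Here $\rho'$ is $\rho_a(\eps)$ with its numerator increased to $1/\alpha_a+(\max(k,0)+1)\eps$, and the Chernoff bound that produces it requires $\rho'<1$.
In that case $D_a(\eps)\ge D_{a,k}(\eps)$.

The next result explains the condition $k\ge2$ and is not used for the upper bounds.
As in the original, the mean of the suboptimal arm is revealed to the policy.

\begin{theorem}\label{thm:sub}
Let $K=2$ and $\kappa_1<\mu_2<\mu_1$, which includes the case $\kappa_1=\kappa_2$, $\alpha_1<\alpha_2$.
Suppose that arm $1$ is sampled as in STS with $k\le1$, while $\tmu_2(t)=\mu_2$.
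Let $C=\Delta_2\alpha_1\E[(1-\hk_1(2)/\mu_2)_+]>0$. Then
\[
\liminf_{T\to\infty}\frac{\E[\reg(T)]}{\log T}\ge C,
\qquad\text{and}\qquad
\liminf_{T\to\infty}\frac{\E[\reg(T)]}{T^{(1-k)/(2-k)}}\ge\frac C2\quad\text{if }k\le0.
\]
Some instances with $\kappa_1=\kappa_2$ have $C>\KLinf(2)$, and some with $\kappa_1<\kappa_2$ have $C>\Delta_2/\KLinf(2)$.
\end{theorem}

For $k\le0$, the regret is therefore at least of order $\sqrt T$.
The first comparison in the last sentence of the theorem is the one stated in the original.
The second is the one that shows that the constant in \eqref{eq:lb} is exceeded.

Truncation removes this obstruction for every prior in the family.

\begin{theorem}\label{thm:trunc}
Under STS-T with any $k\in\mathbb Z$, the bound \eqref{eq:main} holds for all $T\ge1$ and $\eps\in(0,\beps]$.
\end{theorem}

The original theorem covers $k\ge0$ and has remainder $\cO(\eps^{-\max(2,3-k)})$.
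Our constant grows quickly as $k$ decreases, so Theorem~\ref{thm:trunc} is consistent with the poor finite-time performance that \citet{LHCS23} observed for $k<0$.

\section{Proof of optimal results}\label{sec:proof}
We prove Theorems~\ref{thm:sts} and~\ref{thm:trunc} together.
Here and in Appendix~\ref{app:lemmas}, the policy is STS with $k\ge2$ or STS-T with $k\in\mathbb Z$, and we put $d=\max(2-k,0)$.
For $\eps\in(0,\beps]$, define
\[
V(\eps)=\sum_{t>K\bn}\P[M(t)\le\mu_1-\eps],\qquad
\eE_{a,n}(\eps)=\Big\{\hk_a(n)\le\kappa_a+\eps,\ \ \frac{B_a(n)}n\le\frac1{\alpha_a}+\eps\Big\}.
\]
The first lemma bounds the cost of underestimating the optimal arm.

\begin{lemma}\label{lem:opt}
For $\eps\in(0,\beps]$, we have $V(\eps)=\cO(\eps^{-4-2d})$.
\end{lemma}

The second consists of routine tail bounds for a suboptimal arm.

\begin{lemma}\label{lem:subarm}
Let $a$ be suboptimal, $\eps\in(0,\beps]$, $n\ge\bn$, and $t>K\bn$.
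\begin{enumerate}
\item[(i)] If $N_a(t)=n$ and $\eE_{a,n}(\eps)$ holds, then $\P_t[\tmu_a(t)>\mu_1-\eps]\le\alpha_a^{|k|}e^{-nD_a(\eps)}$.
\item[(ii)] If $n\ge1/\eps$, then $\P[\eE_{a,n}(\eps)^c]\le2e^{-cn\eps^2}$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorems~\ref{thm:sts} and~\ref{thm:trunc}]
We first show that, for $t>K\bn$ and any thresholds $z\le y$,
\begin{equation}\label{eq:split}
\P_t[j(t)=a]\le\P_t[\tmu_a(t)>y]+\P_t[\tmu_a(t)>z]\,\P_t[M(t)\le y]+\P_t[M(t)\le z].
\end{equation}
If $j(t)=a$, then $\tmu_a(t)=M(t)$, so one of the events $\{\tmu_a(t)>y\}$, $\{\tmu_a(t)>z,\ M(t)\le y\}$, and $\{M(t)\le z\}$ occurs.
Let $H_b$ be the distribution function of $\tmu_b(t)$ under $\P_t$.
The samples are independent under $\P_t$, so the middle event has probability
\[
(H_a(y)-H_a(z))\prod_{b\ne a}H_b(y)\le(1-H_a(z))\prod_bH_b(y).
\]
This proves \eqref{eq:split}.

Fix a suboptimal arm $a$ and put
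\[
n_0=\frac{\log T}{D_a(\eps)}+\frac1\eps.
\]
Call a round $t>K\bn$ \emph{saturated} if $N_a(t)\ge n_0$ and $\eE_{a,N_a(t)}(\eps)$ holds.
This is determined by the history before round $t$.
Different plays of $a$ have different values of $N_a(t)$.
By Lemma~\ref{lem:subarm}(ii), the expected number of plays of $a$ outside saturated rounds is therefore at most
\[
\bn+n_0+\sum_{n\ge1}2e^{-cn\eps^2}=\frac{\log T}{D_a(\eps)}+\cO(\eps^{-2}).
\]

In a saturated round, use \eqref{eq:split} with $y=\mu_1-\eps$ and $z=\mu_1-\beps$.
Since $\eE_{a,n}(\eps)\subseteq\eE_{a,n}(\beps)$, Lemma~\ref{lem:subarm}(i) applies at both thresholds.
By the choice of $n_0$, it gives
\[
\P_t[\tmu_a(t)>y]\le\alpha_a^{|k|}/T,\qquad
\P_t[\tmu_a(t)>z]\le\alpha_a^{|k|}e^{-D_a(\beps)/\eps}.
\]
Summing over $t\le T$, the expected number of plays of $a$ in saturated rounds is at most
\[
\alpha_a^{|k|}+\alpha_a^{|k|}e^{-D_a(\beps)/\eps}\,V(\eps)+V(\beps).
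\]
This is $\cO(1)$ by Lemma~\ref{lem:opt}, because $\beps$ is fixed, $D_a(\beps)>0$, and $V(\eps)$ is at most polynomial in $1/\eps$.
Adding the two counts, multiplying by $\Delta_a$, and summing over $a$ gives \eqref{eq:main}.
\end{proof}

\section{Conclusion}
The optimality of TS for Pareto bandits follows from one Erlang integral, Chernoff bounds, and a counting argument.
The proof also shows that truncation restores optimality for every prior $\alpha^{-k}/\kappa$ with integer $k$.
Inequality~\eqref{eq:split} uses only the independence of the posterior samples, so it is available for other reward models as well.

\appendix

\section{Proof of Lemma~\ref{lem:kl}}\label{app:kl}
Let $\rho=(1/\alpha_a)/(1-\kappa_a/\mu_1)$, which is less than $1$ because $1/\alpha_a=1-\kappa_a/\mu_a$.
The divergence $\mathrm{KL}(\Par(\kappa_a,\alpha_a),\Par(\kappa,\alpha))$ is infinite for $\kappa>\kappa_a$, and it equals $h(\alpha/\alpha_a)+\alpha\log(\kappa_a/\kappa)$ for $\kappa\le\kappa_a$.
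In the latter case, $\mu(\kappa,\alpha)>\mu_1$ forces $\alpha/\alpha_a<\rho$ by \eqref{eq:mean}, so the divergence is at least $h(\rho)$.
Taking $\kappa=\kappa_a$ and $\alpha\uparrow\rho\alpha_a$ approaches this value. \qed

\section{Proofs of lemmas for Theorems~\ref{thm:sts} and~\ref{thm:trunc}}\label{app:lemmas}
We begin with the integral on which Lemma~\ref{lem:opt} rests.
It bounds the expected odds against sampling a shape of at most $\lambda\alpha_1$.

\begin{lemma}\label{lem:odds}
Let $n\ge\bn$, $m=n-k$, and $X=\alpha_1B_1(n)$.
For $\eta\in(0,1)$, let $\lambda=1+2\eta$ and $\phi(x)=1/F_m(\lambda x)-1$. Then
\[
\E[\phi(X)]\le\frac{(m+2)^d}{\eta}\,e^{-m\eta^2/4}.
\]
\end{lemma}

\begin{proof}
We first integrate against $G_{m+1}$ in place of $X$.
By monotonicity and \eqref{eq:erlang},
\[
F_m(\lambda x)\ge F_m((1+\eta)x)\ge f_{m+1}((1+\eta)x)=(1+\eta)^me^{-\eta x}f_{m+1}(x).
\]
Since $\phi(x)=\P[G_m>\lambda x]/F_m(\lambda x)$, the density $f_{m+1}$ cancels:
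\[
\E[\phi(G_{m+1})]
\le\frac1{(1+\eta)^m}\int_0^\infty e^{\eta x}\,\P[G_m>\lambda x]\,\mathrm dx
\le\frac{\E[e^{\eta G_m/\lambda}]}{\eta(1+\eta)^m}
=\frac1\eta\Big(\frac{1+2\eta}{(1+\eta)^2}\Big)^m.
\]
The last base equals $1-\eta^2/(1+\eta)^2\le e^{-\eta^2/4}$.

The function $\phi$ is nonnegative, continuous, and decreasing, and $\E[\phi(X)]=\int_0^\infty\P[\phi(X)\ge s]\,\mathrm ds$.
It therefore suffices to show that
\begin{equation}\label{eq:dom}
\P[X\le x]\le(m+2)^dF_{m+1}(x)\qquad\text{for all }x>0.
\end{equation}
Under both policies, $\P[X\le x]\le F_{n-1}(x)$ by \eqref{eq:mle}.
If $k\ge2$, then $n-1\ge m+1$, so $F_{n-1}\le F_{m+1}$ and \eqref{eq:dom} follows.
If $k\le1$, the policy is STS-T, so $X\ge\alpha_1>1$ and we may assume $x\ge1$.
Then \eqref{eq:erlang} gives
\[
F_i(x)=F_{i+1}(x)+\frac{i+1}{x}f_{i+2}(x)\le(i+2)F_{i+1}(x).
\]
Applying this to the $d$ indices $i=n-1,\dots,m$ proves \eqref{eq:dom}.
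\end{proof}

\subsection{Proof of Lemma~\ref{lem:opt}}\label{app:opt}
Let $y=\mu_1-\eps$.
Let $p_n>0$ be the conditional probability, given $r_{1,1},\dots,r_{1,n}$, that a sample $\tmu_1$ drawn from these rewards by \eqref{eq:sample} exceeds $y$.

\paragraph{Step 1: counting rounds.}
Write $p=p_{N_1(t)}$ and $q=\P_t[\max_{b\ne1}\tmu_b(t)\le y]$.
Then $\P_t[M(t)\le y]=(1-p)q$ and $\P_t[j(t)=1]\ge pq$.
Different plays of arm $1$ have different values of $N_1(t)$, so
\begin{equation}\label{eq:count}
V(\eps)\le\E\Bigg[\sum_{t>K\bn}\Big(\frac1{p_{N_1(t)}}-1\Big)\I[j(t)=1]\Bigg]
\le\sum_{n\ge\bn}\E\Big[\frac1{p_n}-1\Big].
\end{equation}

\paragraph{Step 2: removing the scale.}
Use the notation of Lemma~\ref{lem:odds} with
\[
\eta=\frac{\alpha_1-1}{\alpha_1+1}\cdot\frac{\eps}{\mu_1}\in(0,1).
\]
We claim that $\tmu_1>y$ whenever $\ta_1\le\lambda\alpha_1$ and $U>(1-\eta)^n$.
If $\ta_1\le1$, then $\tmu_1=\infty$.
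Otherwise $\tk_1\ge\kappa_1U^{1/n}>(1-\eta)\kappa_1$, and
\[
\tmu_1>(1-\eta)\,\mu(\kappa_1,\lambda\alpha_1)
=\mu_1(1-\eta)\Big(1-\frac{2\eta}{\lambda\alpha_1-1}\Big)
\ge\mu_1\Big(1-\eta-\frac{2\eta}{\alpha_1-1}\Big)=y.
\]
The condition $\ta_1\le\lambda\alpha_1$ reads $G_m\le\lambda X$, and $U$ is independent of $G_m$.
With $w=(1-\eta)^n\le1-\eta$, we obtain $p_n\ge(1-w)F_m(\lambda X)$, and hence
\[
\frac1{p_n}-1\le\frac{\phi(X)+w}{1-w}\le\frac{\phi(X)+(1-\eta)^n}{\eta}.
\]

\paragraph{Step 3: summation.}
Since $n\ge\bn$ implies $m\ge1$, inequality \eqref{eq:count} and Lemma~\ref{lem:odds} give
\[
V(\eps)\le\frac1{\eta^2}\sum_{m\ge1}(m+2)^de^{-m\eta^2/4}+\frac1{\eta^2}=\cO(\eta^{-4-2d}).
\]
This proves the lemma, because $\eta$ is a constant multiple of $\eps$. \qed

\subsection{Proof of Lemma~\ref{lem:subarm}}
(i) Write $\rho=\rho_a(\eps)\in(1/\alpha_a,1)$.
On $\eE_{a,n}(\eps)$ we have $\tk_a(t)\le\kappa_a+\eps$.
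By \eqref{eq:mean}, the event $\tmu_a(t)>\mu_1-\eps$ then implies
\[
1-\frac{\kappa_a+\eps}{\mu_1-\eps}<\frac1{\ta_a(t)}=\frac{B_a(n)}{G_{n-k}}\le\frac{n(1/\alpha_a+\eps)}{G_{n-k}},
\]
that is, $G_{n-k}<n\rho$.
Markov's inequality with $s=1/\rho-1>0$ gives
\[
\P[G_{n-k}<n\rho]\le e^{sn\rho}\,\E[e^{-sG_{n-k}}]
=e^{n(1-\rho)}\rho^{n-k}=\rho^{-k}e^{-nh(\rho)}\le\alpha_a^{|k|}e^{-nD_a(\eps)}.
\]

(ii) Since $n\eps\ge1$, the event $B_a(n)>n(1/\alpha_a+\eps)$ equals $\{\alpha_aS_a(n)>nx\}$ under both policies, where $x=1+\alpha_a\eps$.
By \eqref{eq:mle} and Markov's inequality with $s=1-1/x$, its probability is at most
\[
\P[G_n>nx]\le e^{-snx}(1-s)^{-n}=e^{-nh(1+\alpha_a\eps)}.
\]
Also, $\P[\hk_a(n)>\kappa_a+\eps]=e^{-n\alpha_a\log(1+\eps/\kappa_a)}$ by \eqref{eq:mle}.
Both $h(1+\alpha_a\eps)$ and $\alpha_a\log(1+\eps/\kappa_a)$ are at least $c\eps^2$ on $(0,\beps]$ for some $c>0$.
A union bound finishes the proof. \qed

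\section{Proof of Theorem~\ref{thm:sub}}\label{app:sub}
Here $\bn=2$ and $d=2-k\ge1$.
Let $X=\alpha_1S_1(2)$ and $W=\alpha_1(1-\hk_1(2)/\mu_2)_+\in[0,\alpha_1]$, so that $C=\Delta_2\E[W]$.
By \eqref{eq:mle}, $X$ is standard exponential and independent of $W$, and $\E[W]>0$ because $\kappa_1<\mu_2$.

After initialization, a play of arm $1$ requires $\tmu_1(t)\ge\mu_2$.
While $N_1(t)=2$, this forces $WG_d\le X$, by \eqref{eq:mean} and $\tk_1(t)\le\hk_1(2)$.
Counting only the plays of arm $2$ before the third play of arm $1$, we get
\begin{equation}\label{eq:wait}
\E[\reg(T)]\ge\Delta_2\sum_{s=1}^{T-4}\E\Big[\I[W>0]\,\big(1-F_d(X/W)\big)^s\Big].
\end{equation}

\paragraph{Priors with $k\le1$.}
We have $1-F_d(x)\ge e^{-x}$, and on $\{W>0\}$,
\[
\E[e^{-sX/W}\mid W]=\frac{W}{W+s}\ge\frac{W}{\alpha_1+s}.
\]
Thus the right side of \eqref{eq:wait} is at least $C\sum_{s=1}^{T-4}(\alpha_1+s)^{-1}=(C+o(1))\log T$.

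\paragraph{Priors with $k\le0$.}
Now $d\ge2$, so $F_d(x)\le x^d/d!\le x^d/2$.
On $\{X<WT^{-1/d}\}$, each power in \eqref{eq:wait} is at least $(1-\frac1{2T})^T\ge\frac12$.
Since $W$ is bounded,
\[
\E[\reg(T)]\ge\frac{\Delta_2(T-4)}2\,\E\big[1-e^{-WT^{-1/d}}\big]=\Big(\frac C2+o(1)\Big)T^{1-1/d}.
\]

\paragraph{The instances.}
If $\kappa_1=\kappa_2$, multiplying the common scale by a large factor multiplies $C$ by that factor and leaves $\KLinf(2)$ unchanged.
This gives $C>\KLinf(2)$.
For the second comparison, fix arm $1$ and $\kappa_2\in(\kappa_1,\mu_1)$, and let $\alpha_2\to\infty$.
Then $\mu_2\downarrow\kappa_2$ and $\E[W]\ge\alpha_1\E[(1-\hk_1(2)/\kappa_2)_+]>0$, while $\KLinf(2)\to\infty$ by Lemma~\ref{lem:kl}.
Hence $C>\Delta_2/\KLinf(2)$ for all large $\alpha_2$. \qed

\end{document}
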